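# Leveraging Even Moments: Deterministic Streaming Summaries in Minkowski $p$-Norms Below the Ellipsoid Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode, Dickens and Woodruff gave a deterministic one-pass $\ell_p$-subspace embedding of an $n\times d$ matrix with distortion $d^{O(1/\gamma)}$ in space $O(n^\gamma d)$. For $p>2$ and integer input, Woodruff and Yasuda reduced the distortion to $O((d\log n)^{1/2-1/p})$, close to the limit for a single ellipsoid. We go polynomially below that limit for every fixed $p>2$. In deterministic polynomial time and $\tilde O(d^{p/2+1})$ bits we obtain a sketch with distortion $O(d^{1/(4p)})$ and an embedding into $\ell_p$ with distortion $O(d^{1/(2p)})$. Both exponents shrink to zero as $p$ approaches an even integer. For every $d\le B\le d^{\lfloor p/2\rfloor}$ we obtain a sketch with distortion $O((d^{p/2}/B)^{1/p})$ in $\tilde O(Bd)$ bits, which is optimal up to logarithmic factors in the space. None of these distortions depends on $n$. We apply the results to $\ell_p$-regression.

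## 1 Introduction

A tall matrix $A$ that arrives row by row is often too large to keep. For regression and related tasks it is enough to keep a summary from which $\|Ax\|_p$ can be estimated for every $x$. When $p=2$, the matrix $A^TA$ is an exact summary. For other $p$, random row sampling is accurate, but it can fail, and its guarantee is not easy to check. This led Cormode, Dickens and Woodruff [CDW18] to ask what can be achieved deterministically in polynomial time.

Their algorithm, like the later one of Woodruff and Yasuda [WY22], rests on approximating the norm $\|Ax\|_p$ by ellipsoids. For $p>2$ an ellipsoid loses a factor $d^{1/2-1/p}$, already when $A$ is the identity. We show how to turn additional memory into smaller distortion without using randomness.

Our summary rescales each row on arrival and keeps a weighted subset that preserves the two even moments on either side of $p$. An even moment is a quadratic form in a tensor power of $x$, so the subset can be chosen by a deterministic spectral method. The $p$th moment is then bounded by interpolation. Allowing an additive error in the moments makes the subset smaller, and this gives a trade-off between space and distortion.

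**Summary of Results.** Write $p=k+\theta$, where $k$ is even and $0\le\theta<2$. For an integer budget $d\le B\le d^{p/2}$ define

$$
\Delta(B)=\begin{cases}(d^{p/2}/B)^{1/p}, & B\le d^{k/2},\\[2pt] (d^{k/2+1}/B)^{\theta/(2p)}, & B\ge d^{k/2}.\end{cases}
$$

As $B$ grows, $\Delta(B)$ falls from $d^{1/2-1/p}$ to $d^{\theta(2-\theta)/(4p)}\le d^{1/(4p)}$.

**Section 3** rescales the rows online and divides the stream into logarithmically many phases. Discounting old phases removes $\log n$ from the distortion.

**Section 4** thins each phase while preserving its even moments. The tensor powers are never written down, so the working memory is of the same order as the bound on the summary.

**Section 5** contains the main theorem: distortion $O(\Delta(B))$ in $\tilde O(Bd)$ bits. It also converts the summary into an $\ell_p$-subspace embedding in the sense of [CDW18].

**Section 6** applies the summary to regression and shows that the trade-off is optimal for $B\le d^{k/2}$. For even $p$ this is the whole range.

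We obtain no improvement for $p<2$, and we do not reach constant distortion for non-even $p$. Optimality for $B>d^{k/2}$ remains open. Like [WY22], and unlike [CDW18], we work with integer entries of bounded length. All proofs are in the Supplementary Material.

**Comparison to Related Work.** The table lists one-pass results for $p>2$. It omits constant factors in the distortion and logarithmic factors in the space.

| Result | Deterministic polynomial time | Space | Distortion |
|---|---|---|---|
| [CDW18, Theorem 4.2] | yes | $n^\gamma d$ | $d^{O(1/\gamma)}$ |
| [WY22, Corollary 1.18] | yes | $d^2$ | $(d\log n)^{1/2-1/p}$ |
| [WY22, Theorem 3.16] | no | $Bd$ | $(d^{p/2}/B)^{1/p}\log n$ |
| [WY23, CWWZ25, WWXZ26] | no | $d^{p/2+1}$ | constant |
| Theorem 5.1, $B\le d^{k/2}$ | yes | $Bd$ | $(d^{p/2}/B)^{1/p}$ |
| Theorem 5.1, largest $B$ | yes | $d^{p/2+1}$ | $d^{\theta(2-\theta)/(4p)}$ |

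*Streaming sketches:* the closest work is [WY22], whose trade-off uses randomness and exponential time. Our rescaling rule and its determinant analysis adapt their online version of Lewis weights. The division into discounted phases is added here.

*Deterministic row selection:* Schechtman [Sch11] reduced even $p$ to spectral sparsification by taking tensor powers, and Chhaya et al. [CCDS20] used tensor powers for randomized streaming. Combining this device with the change of density in [WY22] suggests using one even moment. The $k$th moment gives the exponent $\theta/(2p)$, and the $(k+2)$nd gives $(2-\theta)/(2k+4)$. Our exponent is smaller than both whenever $\theta>0$. Our sign selection uses the matrix exponential potential of [WX08, Zou12], and repeated halving is a standard tool for summaries [ACH+12].

The preprint [CDFS26] announced offline deterministic $(1+\varepsilon)$-coresets of optimal size for all $p$. Such a subroutine could replace random sampling in the trade-off above. We recall that the preprint was later withdrawn. We have not been able to verify its claim, and we neither use it nor count it among the known bounds.

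*Lower bounds:* the optimality of the trade-off is recorded in [WY22], where it is attributed to [LWW21]. We include a short proof of the form that we need.

## 2 Preliminaries and Notation

We fix $p>2$, and take it to be rational so that powers involving $p$ are easy to round. Constants in $O(\cdot)$ and $\lesssim$, and degrees of polynomials, may depend on $p$. The input is $A\in\mathbb Z^{n\times d}$ with $d\ge2$ and $|A_{ij}|\le M$, where $n$ and $M$ are known. Put

$$
L=\lceil\log_2(2ndM)\rceil,\qquad H=\sqrt d,\qquad \rho=\frac{\theta(2-\theta)}2\le\frac12 .
$$

The notation $\tilde O$ hides powers of $L$. We write $Q^+$ for the pseudoinverse of $Q$ and $\preceq$ for the positive semidefinite order.

**Definition 2.1.** A *subspace sketch with distortion $D$* is a summary that determines a function $\Psi$ with
$$\|Ax\|_p\le\Psi(x)\le D\|Ax\|_p\quad\text{for all }x\in\mathbb R^d.$$
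An *$\ell_p$-subspace embedding with distortion $D$* is a matrix $T$ with $\|Ax\|_p/D\le\|Tx\|_p\le\|Ax\|_p$ for all $x$.

The first notion is that of [WY22] and the second is that of [CDW18]. We use the following consequences of Hölder's inequality.

**Fact 1.** Let $m_r=\int|f|^r\,d\mu$, where $\mu$ has mass $O(1)$ and $|f|\le Y$. With $\beta=\theta/(p-2)$,
$$
m_p\le m_k^{1-\theta/2}m_{k+2}^{\theta/2},\qquad m_{k+2}\le Y^{2-\theta}m_p,\qquad m_k\le m_2^{\beta}m_p^{1-\beta}.
$$
Moreover, $m_r\lesssim m_p^{r/p}$ for $2\le r\le p$.

### 2.1 Computation Models

**The Streaming Model.** The algorithm reads each row once. Space is counted in bits and includes all working memory used during the stream. Update time is the worst-case time per row. Computations performed afterwards on the summary count towards query time.

**The Distributed Summary Model.** As in [CDW18], the rows are held at the leaves of a tree of constant depth, and each node sends one message to its parent.

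## 3 Rescaling the Rows

We replace each row $a$ by a multiple $u$ of $a$ and a weight $w$, so that $w|\langle u,x\rangle|^p$ is close to $|\langle a,x\rangle|^p$. The aim is to keep the vectors $u$ inside a known ellipsoid while keeping the total weight small.

**Algorithm 1 (Rescale).** Start with $Q=0$, $j=1$ and $t_{\max}=\lceil\log_2n\rceil$. For each row $a$:

1. Let $t$ be the largest element of $\{0,\dots,t_{\max}\}$ with $4^taa^T\preceq Q$. If there is none, let $t=0$.
2. Set $u=2^ta$, $w=2^{-\lceil pt\rceil}$ and $Q\leftarrow Q+wuu^T$.
3. Emit the pair $(u,w)$ as a member of phase $P_j$.
4. If the total weight of $P_j$ is at least $8d$, store $Q_j=Q$, then set $Q\leftarrow Q/2$ and $j\leftarrow j+1$.

At the end of the stream, let $J=j$ and store $Q_J=Q$.

**Theorem 3.1.** Algorithm 1 has $\mathrm{poly}(d,L)$ update time and uses $O(d^2L^2)$ bits. It has the following properties.

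(a) For every row and every $x$, $\ \frac12|\langle a,x\rangle|^p\le w|\langle u,x\rangle|^p\le|\langle a,x\rangle|^p$.

(b) Each phase has total weight at most $9d$. From the emission of $(u,w)\in P_j$ until that phase ends, $uu^T\preceq Q\preceq Q_j$.

(c) $Q_j=\sum_{l\le j}2^{l-j}\sum_{(u,w)\in P_l}wuu^T$.

(d) $J\le2L+1$.

The halving in step 4 ensures that the coefficients in (c) sum to $O(d)$, however long the stream is. Each halving lowers the log-determinant by at most $d$, while a full phase raises it by about $2d$. This is why there are few phases.

## 4 Preserving Even Moments

Let $\mathcal R=\{2,k,k+2\}$ and $\Lambda=\lceil\ln(7d^{k/2+1})\rceil$. The basic step splits a block of vectors into two parts with similar moments.

**Lemma 4.1.** Let $u_1,\dots,u_N$ satisfy $u_iu_i^T\preceq Q$, where all entries are dyadic rationals of $O(L)$ bits. Let $1/\eta$ be an integer in $[5,N]$. One can deterministically find signs $\sigma_i\in\{\pm1\}$ such that, for all $r\in\mathcal R$ and all $x$,
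$$
\Big|\sum_i\sigma_i\langle u_i,x\rangle^r\Big|\le2\eta\sum_i\langle u_i,x\rangle^r+\frac\Lambda\eta\,(x^TQx)^{r/2}.
$$
This takes $\mathrm{poly}(N,d,L)$ time and $O(N\log(Nd)+d^2L)$ bits of working memory.

The memory bound is needed for the optimal trade-off. Storing the $N\times N$ Gram matrix of the tensor powers would in general exceed the budget.

Each phase has one bucket for every power of two between $2^{-\lceil pt_{\max}\rceil}$ and $9d$. Let $h=O(L)$ be the number of these buckets, and set $\eta=1/(4h)$ and $N=72h^2\Lambda B$.

**Algorithm 2 (Thin).** When step 3 of Algorithm 1 emits $(u,w)$, put it in the bucket of weight $w$ for the current phase. While some bucket holds at least $N$ pairs:

1. Remove $N$ of its pairs and apply Lemma 4.1 to them with the current $Q$.
2. Reverse all signs if necessary, so that at most $N/2$ are positive.
3. Discard the negative pairs. Double the weights of the positive pairs and move them to the next bucket.

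Let $\tilde P_j$ be the set of pairs kept from phase $j$. For $x\in\mathbb R^d$ define
$$
m_{r,j}(x)=\frac1d\sum_{(u,w)\in P_j}w|\langle u,x\rangle|^r,\qquad g_j(x)=\Big(\frac{x^TQ_jx}{d}\Big)^{1/2},
$$
and define $\tilde m_{r,j}(x)$ in the same way from $\tilde P_j$. We omit $x$ and $j$ when they are fixed.

**Theorem 4.2.** Algorithms 1 and 2 together use $O(BdL^6)$ bits and $\mathrm{poly}(d,L)$ update time. Each $\tilde P_j$ has total weight at most $9d$. For every phase, every $r\in\mathcal R$ and every $x$,
$$
\tilde m_r\le2m_r+\frac{(Hg)^r}B,\qquad m_r\le2\tilde m_r+\frac{(Hg)^r}B. \tag{1}
$$

## 5 $\ell_p$-Subspace Sketches and Embeddings

The summary consists of the sets $\tilde P_j$ and the matrices $Q_j$.

**Theorem 5.1 (Main theorem).** Fix $p>2$ and let $d\le B\le d^{p/2}$ be an integer. There is a deterministic one-pass algorithm, with $\mathrm{poly}(d,L)$ update time and $O(BdL^6)$ bits of space, that computes a subspace sketch of $A$ with distortion $O(\Delta(B))$. The function $\Psi$ is a seminorm and can be evaluated in polynomial time.

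To define $\Psi$, put $\kappa_k=\max\{1,H^k/B\}$ and $\kappa_{k+2}=H^{k+2}/B$. Then let
$$
F_{r,j}=2\tilde m_{r,j}+\frac{(Hg_j)^r}B,\qquad
\nu_j=\max_{r\in\{k,k+2\}}\Big(\frac{F_{r,j}}{\kappa_r}\Big)^{1/r},\qquad
\Psi=\Delta(B)\Big(2d\sum_j\nu_j^p\Big)^{1/p}. \tag{2}
$$
By (1), $F_r$ is an upper bound on the true $r$th moment. The factor $\kappa_r$ measures how large this bound can be relative to the $p$th moment. Interpolation replaces the two factors by their weighted geometric mean, which is $\Delta(B)^p$.

The same summary gives an embedding into $\ell_p$, at no further loss when $p$ is even.

**Theorem 5.2.** Let $\lambda=\rho/(p-2)$, so that $0\le\lambda<1$. From the summary one can deterministically compute, in $\mathrm{poly}(d,L)$ time, an $\ell_p$-subspace embedding with $\mathrm{poly}(d,L)$ rows and distortion $O(\Delta'(B))$, where
$$
\Delta'(B)=\Delta(B)^{1-\lambda}\big(d^{1/2-1/p}\big)^{\lambda}.
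$$
For $B=\lfloor d^{p/2}\rfloor$ the distortion is $O(d^{(2-\lambda)\rho/(2p)})$, and this exponent is at most $1/(2p)$.

At the largest budget, both exponents of $d$ are strictly below $1/2-1/p$ for every $p>2$. For example:

| $p$ | [WY22] | Sketch (Theorem 5.1) | Embedding (Theorem 5.2) |
|---|---|---|---|
| 3 | $1/6$ | $1/12$ | $1/8$ |
| 4 | $1/4$ | $0$ | $0$ |
| 5 | $3/10$ | $1/20$ | $11/120$ |

**Corollary 5.3.** In a tree with $q=O(1)$ levels, an $\ell_p$-subspace embedding with distortion $O(d^{q\rho/p})$ can be computed in deterministic polynomial time with messages of $\mathrm{poly}(d,L)$ bits.

For the tree of [CDW18] this replaces $d^{O(1/\gamma)}$ by $O(d^{C/(\gamma p)})$, with $C$ an absolute constant. For even $p$ the distortion is constant.

## 6 Application: $\ell_p$-Regression, and Lower Bounds

**$\ell_p$-Regression Problem:** given $A$ and $b$, minimize $\|Ax-b\|_p$ over $x$.

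**Theorem 6.1.** Let $[A,b]$ be an integer matrix with $d$ columns and entries bounded by $M$. With the space and update time of Theorem 5.1 and $\mathrm{poly}(d,L)$ query time, one can deterministically find $\hat x$ with
$$\|A\hat x-b\|_p\le O(\Delta(B))\min_x\|Ax-b\|_p.$$

The next bound holds even for offline algorithms with unlimited time.

**Theorem 6.2 (cf. [LWW21, WY22]).** Let $D\ge1$ and $n_0=\lfloor(d/(4p))^{p/2}/D^p\rfloor$. A subspace sketch with distortion $D$ for all matrices in $\{\pm1\}^{n_0\times d}$ needs at least $n_0d/6$ bits.

For $B\le d^{k/2}$, $D=O(\Delta(B))$ and large $d$, this is $\Omega(Bd)$ bits. So Theorem 5.1 is optimal in that range up to the factor $L^6$.

Finally, the exponent at the largest budget cannot be improved merely by knowing more moments of $\langle u,x\rangle$. This is a limit of the method, and is not a lower bound for all algorithms.

**Proposition 6.3.** Suppose $\theta>0$, and fix an even $K\ge k+2$. For large $H$ there are two symmetric measures on $[-H,H]$ with mass and second moment $\Theta(1)$ whose moments of orders $0,\dots,K$ agree, but whose $p$th absolute moments differ by a factor $\Omega(H^\rho)=\Omega(d^{\theta(2-\theta)/4})$.

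# Supplementary Material

## A Proofs for Section 3

**Lemma A.1.** Let $Q\succeq0$, $u$ and $v$ have dyadic entries of $O(L)$ bits. In $\mathrm{poly}(d,L)$ time and $O(d^2L)$ bits one can decide whether $uu^T\preceq Q$. If $u,v\in\operatorname{range}Q$, one can also compute $u^TQ^+v$ exactly within these bounds.

*Proof.* Clear denominators. A determinant of order at most $d+1$ has $O(dL)$ bits. It can be computed within the stated bounds by elimination modulo small primes, one prime at a time, and Chinese remaindering.

Using determinants, greedily find a maximal set $I$ with $Q_{II}$ nonsingular. Since $Q\succeq0$, the columns indexed by $I$ form a basis of its range. This computes ranks, and $u\in\operatorname{range}Q$ exactly when $Q+uu^T$ has the same rank as $Q$.

For $u,v$ in the range, $u^TQ^+v=u_I^TQ_{II}^{-1}v_I$, which is a ratio of two determinants. Finally, $uu^T\preceq Q$ holds exactly when $u$ is in the range and $u^TQ^+u\le1$. ∎

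**Proof of Theorem 3.1.** Part (a) holds because $w2^{pt}\in[1/2,1]$. Part (c) follows by induction on $j$.

For (b), all weights are at most $1$, so a phase has weight at most $8d+1$. If step 1 finds an admissible $t$, then $uu^T\preceq Q$ before the update. Otherwise $w=1$, and this holds after the update. Within a phase, $Q$ only increases.

For (d), we may assume $A\ne0$. Call a row *new* if it lies outside the span of the earlier rows, which is $\operatorname{range}Q$. Let $\hat Q$ be $Q$ plus the sum of $aa^T$ over the new rows that have not yet arrived. It is positive definite on the row space of $A$, and we take determinants and inverses on that space.

Initially $\det\hat Q$ is the Gram determinant of independent integer vectors, so it is at least $1$. At the end $\hat Q=Q$. Since $w4^t\le1$, its trace is at most $ndM^2$, and so $\log_2\det\hat Q\le2dL$.

A new row has $t=0$ and $w=1$, so it leaves $\hat Q$ unchanged. No row decreases $\hat Q$. Halving $Q$ lowers $\log_2\det\hat Q$ by at most $d$.

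Now consider a row that is not new and has $t<t_{\max}$. By the choice of $t$, some $x$ satisfies $4\langle u,x\rangle^2>x^TQx$. The future new rows are independent modulo $\operatorname{range}Q$. We can therefore add a vector of $\ker Q$ to $x$ to make it orthogonal to all of them, without changing either side of the inequality. Thus $4\langle u,x\rangle^2>x^T\hat Qx$, which gives $u^T\hat Q^{-1}u>1/4$. By the matrix determinant lemma, the row raises $\log_2\det\hat Q$ by at least $\log_2(1+w/4)\ge w/4$.

New rows have total weight at most $d$, and rows with $t=t_{\max}$ have total weight at most $1$. There are $J-1$ completed phases, so
$$
\frac{8d(J-1)-d-1}{4}-d(J-1)\le2dL .
$$
As $J$ is an integer, $J-1\le2L$.

It follows that $2^{\lceil pt_{\max}\rceil+J}Q$ is always an integer matrix with entries of $O(L)$ bits. Lemma A.1 now gives the time and space bounds. ∎

## B Proofs for Section 4

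**Proof of Lemma 4.1.** For $r\in\mathcal R$ let $z_{i,r}=((Q^+)^{1/2}u_i)^{\otimes r/2}\in\mathbb R^{d^{r/2}}$. These vectors have Euclidean norm at most $1$. For $s=\pm1$ define
$$
X_i^{r,s}=\sum_{l\le i}(s\eta\sigma_l-2\eta^2)\,z_{l,r}z_{l,r}^T,\qquad \Phi_i=\sum_{r,s}\operatorname{tr}\exp X_i^{r,s}.
$$
Then $\Phi_0\le6d^{k/2+1}$.

*Choosing the signs.* If $|c|\le1$ and $\|z\|_2\le1$, then $\exp(czz^T)\preceq I+(c+c^2)zz^T$. For $c=s\eta\sigma_i-2\eta^2$ we have $|c|\le1.4\eta$, and hence $c+c^2\le s\eta\sigma_i$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It gives
$$
\Phi_i\le\Phi_{i-1}+\eta\sigma_iD_i,\qquad D_i=\sum_{r,s}s\,z_{i,r}^T\exp(X_{i-1}^{r,s})\,z_{i,r}.
$$
We compute $D_i$ to within $1/N$ and choose $\sigma_i$ opposite in sign to the estimate. Then $\Phi_i\le\Phi_{i-1}+1/N$. So for every $i\le N$ we have $\Phi_i\le e^\Lambda$, and therefore $X_i^{r,s}\preceq\Lambda I$.

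Let $y=(Q^{1/2}x)^{\otimes r/2}$. Since $u_i\in\operatorname{range}Q$, we have $\langle z_{i,r},y\rangle^2=\langle u_i,x\rangle^r$ and $\|y\|_2^2=(x^TQx)^{r/2}$. The inequalities $y^TX_N^{r,s}y\le\Lambda\|y\|_2^2$ for $s=\pm1$ give the claimed bound.

*Computing $D_i$ in small space.* There are at most six terms, so it suffices to compute each to within $1/(6N)$. Fix $r$ and $s$, and write $X=X_{i-1}^{r,s}=\sum_lc_lz_lz_l^T$. We know that $|c_l|\le1$ and $\|X\|\le N$, and by induction $X\preceq\Lambda I$.

Take an integer $\tau\ge12e^\Lambda N^3$ and let $W=I+X/\tau$. Then $0\preceq W\preceq e^{X/\tau}\preceq e^{\Lambda/\tau}I$ and $\|W-e^{X/\tau}\|\le N^2/\tau^2$. Telescoping gives
$$\|W^\tau-e^X\|\le e^\Lambda N^2/\tau\le1/(12N).$$

We compute $W^\tau z_i$ by $\tau$ multiplications, storing the current vector $v=\sum_l\alpha_lz_l$ through its coefficients. One multiplication is the simultaneous update
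$$
\alpha_l\leftarrow\alpha_l+\frac{c_l}\tau\sum_{l'}\langle z_l,z_{l'}\rangle\,\alpha_{l'} .
$$
Each inner product equals $(u_l^TQ^+u_{l'})^{r/2}$ and is recomputed by Lemma A.1 when needed. These numbers have a common denominator of $O(dL)$ bits, so each sum can be formed exactly.

After each multiplication, round the coefficients to multiples of a power of two $\delta\le1/(12e^\Lambda\tau N^2)$. One rounding changes $v$ by at most $N\delta$ in norm, and later multiplications enlarge this error by at most $e^\Lambda$. The total rounding error is thus at most $1/(12N)$. Taking the inner product of the result with $z_i$ gives $z_i^Te^Xz_i$ to within $1/(6N)$.

Throughout, $\|v\|_2\le e^\Lambda+1$. A coefficient therefore changes by at most $(e^\Lambda+1)/\tau+\delta$ per step, and stays $O(e^\Lambda)$. We may take $\tau$ and $1/\delta$ to be $\mathrm{poly}(N,d)$. Each coefficient then has $O(\log(Nd))$ bits, and the time and space bounds follow. ∎

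**Proof of Theorem 4.2.** A halving never increases the total weight. So the stored weight of a phase is at most $9d$, and the buckets cover all weights that occur. Lemma 4.1 applies by Theorem 3.1(b).

Fix $j$, $r$ and $x$. For $0\le c\le h$, let $P^{(c)}$ be the weighted set obtained from $P_j$ by carrying out only those halvings that the algorithm made in the $c$ lightest buckets. This is well defined, because a halving uses only input pairs and survivors of lighter buckets. We have $P^{(0)}=P_j$ and $P^{(h)}=\tilde P_j$. Let
$$y_c=\frac1d\sum_{(u,w)\in P^{(c)}}w\langle u,x\rangle^r.$$

Suppose the next bucket has weight $w$. Its halvings act on disjoint subsets of $P^{(c)}$, so there are at most $9d/(Nw)$ of them. Each changes the moment by $(w/d)\sum_i\sigma_i\langle u_i,x\rangle^r$. The matrix $Q$ used in each satisfies $x^TQx\le(Hg)^2$. Hence Lemma 4.1 gives
$$
|y_{c+1}-y_c|\le2\eta y_c+\frac{9\Lambda}{N\eta}(Hg)^r=\frac1{2h}\Big(y_c+\frac{(Hg)^r}B\Big).
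$$
Since $(1+\frac1{2h})^h\le2$ and $(1-\frac1{2h})^h\ge\frac12$, iterating yields
$$\frac{y_0}2-\frac{(Hg)^r}{2B}\le y_h\le2y_0+\frac{(Hg)^r}B.$$
This is (1).

A bucket never holds more than $3N/2$ pairs, and one insertion causes at most one halving per bucket. So the update time is $\mathrm{poly}(d,L)$, and $O(JhN)=O(BL^5)$ pairs are stored. Each takes $O(dL)$ bits. As $B\ge d$, the matrices $Q_j$ and the working memory also fit in $O(BdL^6)$ bits. ∎

## C Proofs for Section 5

Write $\Delta=\Delta(B)$. From the definitions and $B\le H^p$,
$$
\kappa_k^{1-\theta/2}\kappa_{k+2}^{\theta/2}=\Delta^p,\qquad \Delta^p\ge H^p/B,\qquad \kappa_{k+2}\ge H^{2-\theta}. \tag{3}
$$
The weights $w/d$ have total mass at most $9$ on both $P_j$ and $\tilde P_j$. On both sets $|\langle u,x\rangle|\le Hg_j$, by Theorem 3.1(b). So Fact 1 applies to $m_{r,j}$ and $\tilde m_{r,j}$ with $Y=Hg_j$.

Define $R_j\ge0$ by $R_j^p=\sum_{l\le j}2^{l-j}m_{p,l}$. Theorem 3.1(a) gives
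$$
\|Ax\|_p^p\le2d\sum_jm_{p,j},\qquad d\sum_jR_j^p\le2\|Ax\|_p^p. \tag{4}
$$
By Theorem 3.1(c), $g_j^2=\sum_{l\le j}2^{l-j}m_{2,l}$. Thus $g_j^2$ and $R_j^p$ are the second and $p$th moments of one measure, whose mass is at most $18$. Consequently
$$
m_{2,j}\le g_j^2,\qquad g_j\lesssim R_j,\qquad m_{p,j}\le R_j^p. \tag{5}
$$

**Proof of Theorem 5.1.** The time and space bounds are those of Theorem 4.2. Each $F_{r,j}^{1/r}$ in (2) is an $\ell_r$-sum of seminorms, so $\Psi$ is a seminorm. Formula (2) evaluates it to any given precision in polynomial time.

Fix a phase. By (1),
$$m_r\le F_r\le4m_r+3(Hg)^r/B .$$
Fact 1 and (5) give $m_k\lesssim R^k$ and $m_{k+2}\lesssim H^{2-\theta}R^{k+2}$. With (3) and (5) this yields
$$
F_r\lesssim\kappa_rR^r\qquad(r=k,\ k+2). \tag{6}
$$
So $\nu_j\lesssim R_j$, and (4) gives $\Psi(x)\lesssim\Delta\|Ax\|_p$.

In the other direction, Fact 1 and (3) give
$$
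m_p\le F_k^{1-\theta/2}F_{k+2}^{\theta/2}\le(\kappa_k\nu^k)^{1-\theta/2}(\kappa_{k+2}\nu^{k+2})^{\theta/2}=\Delta^p\nu^p .
$$
Summing over the phases and using (4), we get $\|Ax\|_p\le\Psi(x)$. ∎

**Proof of Theorem 5.2.** Let $S_j=\tilde m_{p,j}+\Delta^pg_j^p$. We first compare $d\sum_jS_j$ with $\|Ax\|_p^p$, and then realize it by a matrix.

*Upper bound.* Since $\tilde m_r\le F_r$, Fact 1, (3) and (6) give $\tilde m_p\lesssim\Delta^pR^p$. By (5) and (4),
$$d\sum_jS_j\lesssim\Delta^p\|Ax\|_p^p.$$

*Lower bound.* Fix a phase. We claim that
$$
m_p\lesssim(H^{p-2}/\Delta^p)^\lambda\,S. \tag{7}
$$
If $S=0$, then $g=0$ and $m_p=0$. Otherwise scale $x$ so that $S=1$. Then $\tilde m_p\le1$ and $g\le1/\Delta$. By (3), $(Hg)^p/B\le1$. Also $(Hg)^2/B\le g^2$, because $B\ge d$.

By (1) and (5), $\tilde m_2\le3g^2$. Fact 1 then gives $\tilde m_k\lesssim g^{2\beta}$. Since $k=2\beta+p(1-\beta)$, we also have
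$$
\frac{(Hg)^k}B=\Big(\frac{(Hg)^2}B\Big)^{\beta}\Big(\frac{(Hg)^p}B\Big)^{1-\beta}\le g^{2\beta}.
$$
So (1) gives $m_k\lesssim g^{2\beta}$.

Similarly, both $\tilde m_{k+2}$ and $(Hg)^{k+2}/B$ are at most $(Hg)^{2-\theta}$. So $m_{k+2}\lesssim(Hg)^{2-\theta}$.

Now interpolate, using $\beta(1-\theta/2)=\lambda$ and $\rho=\lambda(p-2)$:
$$
m_p\lesssim g^{2\lambda}(Hg)^{\rho}=(H^{p-2}g^p)^\lambda\le(H^{p-2}/\Delta^p)^\lambda .
$$
This proves (7). Together with (4) and the upper bound, it shows that $(d\sum_jS_j)^{1/p}$ approximates $\|Ax\|_p$, after scaling, with distortion
$$O\big(\Delta\,(H^{p-2}/\Delta^p)^{\lambda/p}\big)=O(\Delta'(B)).$$

*The matrix.* Symmetric elimination writes $Q_j/d$ as a positive rational combination of at most $d$ matrices $cc^T$ with $c$ an integer vector. Round the square roots of the coefficients to powers of two. This gives a $d\times d$ dyadic matrix $C_j$ with $\|C_jx\|_2=\Theta(g_j(x))$.

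A $(k+2)$-wise independent multiset $\mathcal S\subseteq\{\pm1\}^d$ of size $\mathrm{poly}(d)$ can be built in deterministic polynomial time [ABI86]. For uniform $\sigma\in\mathcal S$, the second and $(k+2)$nd moments of $\langle\sigma,y\rangle$ equal those for independent signs. Since $2\le p\le k+2$, Khintchine's inequality gives $\mathbb E|\langle\sigma,y\rangle|^p=\Theta(\|y\|_2^p)$.

Let $T$ have the row $w^{1/p}u^T$ for each stored pair, and the row $(d\Delta^p/|\mathcal S|)^{1/p}\sigma^TC_j$ for each $j$ and each $\sigma\in\mathcal S$. Then $\|Tx\|_p^p=\Theta(d\sum_jS_j)$. Multiplying $T$ by a small constant times $1/\Delta$ gives the normalization of Definition 2.1. Rounding all scalar factors to powers of two affects only constants, and leaves dyadic entries of $\mathrm{poly}(d,L)$ bits. ∎

**Proof of Corollary 5.3.** Each node stacks the matrices that it receives and clears denominators by a common power of two. It applies Theorem 5.2 with $B=\lfloor d^{p/2}\rfloor$, undoes the scaling, and sends the result to its parent.

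Stacking embeddings does not increase their distortion. Each level therefore multiplies the distortion by $O(d^{\rho/p})$. Each level increases the bit length polynomially, and there are $O(1)$ levels. ∎

## D Proofs for Section 6

**Proof of Theorem 6.1.** Sketch $[A,b]$, and find $\hat x$ that minimizes $\Psi(x,-1)$ to within a factor $2$. For an optimal $x^*$,
$$
\|A\hat x-b\|_p\le\Psi(\hat x,-1)\le2\Psi(x^*,-1)\lesssim\Delta\|Ax^*-b\|_p .
$$

It remains to bound the query time. By (2), $g_j\le\nu_j\lesssim Hg_j$. So $\Psi$ is within a $\mathrm{poly}(d,L)$ factor of the Euclidean seminorm $E=(\sum_jg_j^2)^{1/2}$. Compute a least-squares minimizer $x_0$ of $E(x,-1)$, with value $E_0$. If $E_0=0$, return $x_0$.

Otherwise $E(x,-1)^2=E_0^2+E(x-x_0,0)^2$. Measure displacements $z$ from $x_0$ by $E(z,0)/E_0$, and factor out the kernel, along which $\Psi$ is constant. The convex function $\Psi(x,-1)/E_0$ is then $\mathrm{poly}(d,L)$-Lipschitz and at least $1/\mathrm{poly}(d,L)$. It attains its minimum within distance $\mathrm{poly}(d,L)$ of $x_0$. The ellipsoid method therefore finds $\hat x$ in polynomial time. ∎

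**Proof of Theorem 6.2.** Assume $n_0\ge1$, fix $A$, and let
$$
U=\{u\in\{\pm1\}^d:\ |\langle u,x\rangle|\le D\|Ax\|_p\text{ for all }x\}.
$$
If $A'$ has the same summary as $A$, then $\|A'x\|_p\le D\|Ax\|_p$ for all $x$. So every row of $A'$ lies in $U$.

Suppose that $U$ realizes every sign pattern on a set $I$ of coordinates. Then $|I|\le D\|Ax\|_p$ for every sign vector $x$ supported on $I$. Averaging $p$th powers and applying Khintchine's inequality gives
$$|I|^p\le D^pn_0\,(p|I|)^{p/2},$$
so $|I|\le d/4$. By the Sauer–Shelah lemma,
$$|U|\le\sum_{i\le d/4}\binom di\le2^{5d/6}.$$
One summary thus serves at most $2^{5n_0d/6}$ of the $2^{n_0d}$ matrices, and at least $2^{n_0d/6}$ summaries are needed. ∎

**Proof of Proposition 6.3.** Let $s=(K-k)/2$ and $y_*=H^{2-\theta}$. Take the following $K/2+2$ nodes:

- the small nodes $1,\dots,k/2+1$;
- the node $y_*$;
- the large nodes $iH^2/s$ for $1\le i\le s$.

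Give the node $y$ the coefficient
$$c_y=\frac{y_*H^{2s}}{\prod_{y'\ne y}(y-y')}.$$
Lagrange interpolation shows that $\sum_yc_yy^i=0$ for $0\le i\le K/2$. Since $1\ll y_*\ll H^2$, the size $|c_y|$ is $\Theta(1)$ at the small nodes, $\Theta(y_*^{-k/2})$ at $y_*$, and $\Theta(H^{-p})$ at the large nodes.

Put mass $|c_y|/2$ at each of $\pm\sqrt y$. Use the nodes with $c_y>0$ for one measure and the remaining nodes for the other. The two measures have equal moments up to order $K$. Consecutive small nodes have coefficients of opposite sign, so both measures have mass and second moment $\Theta(1)$.

Each node other than $y_*$ contributes $O(1)$ to a $p$th absolute moment. The node $y_*$ belongs to only one of the measures, and contributes $\Theta(y_*^{\theta/2})=\Theta(H^\rho)$. ∎
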